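# The Limits of Playing Only Competitive Arms in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Chaudhari, Mukherjee, Joshi and Yağan translate a classical bandit algorithm to the structured setting by restricting it, in each round, to arms that are optimal for some parameter in a confidence set. For Gaussian rewards, we determine the best coefficient of $\log T$ in the regret over *all* uniformly good policies that obey this restriction. It is the value of a deterministic control problem. Already with five arms, policies that explore at fixed rates can miss it by an arbitrarily large factor. Our main result is that the best coefficient cannot be computed. With 44 arms and finitely many parameters, it is undecidable whether it equals the Graves–Lai constant. With a scalar parameter and piecewise algebraic reward functions, it cannot be approximated within any fixed factor.

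## 1 Introduction

### 1.1 Overview

In a structured bandit, the mean rewards $\mu_k(\theta)$ are known functions of a hidden parameter $\theta^*$. ALGORITHM-C (Gupta et al., 2018) has three steps. It builds a confidence set, keeps the arms that are optimal somewhere in that set, and lets an arbitrary bandit algorithm choose among them. We call the first two steps the *filter*. With UCB as Step 3, Gupta et al. prove that competitive arms are pulled $O(\log T)$ times and all others $O(1)$ times.

The appeal of this design is that Step 3 can be replaced by any better algorithm. We ask how much that freedom can achieve. Let $V$ be the best coefficient of $\log T$ over all uniformly good choices of Step 3, including choices that know the reward functions. Without the filter, the corresponding benchmark is the Graves–Lai constant $L$, the value of a linear program. We characterize $V$ exactly and show that it has no computable formula.

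### 1.2 An Illustrative Example

Place three informative arms in a cycle, and write $s=\log t$. Suppose that ruling out the competing parameters takes $s$ pulls of these arms in total, and at least $s/16$ pulls of each. The only substitute is a far less informative fourth arm. Suppose also that the filter admits an arm of the cycle only while its successor has at most $s/4$ pulls.

Fixed exploration rates fail. To keep pulling all three arms, a policy must hold each count below $s/4$, and the total is then too small. Taking turns succeeds. The policy holds one arm at $s$ pulls until $s$ has quadrupled, and then moves to the next arm. This works because the filter readmits arms as its intervals widen. We show that the same mechanism can force a good policy to simulate a Turing machine.

### 1.3 Main Contributions and Organization

1. **The exact limit of ALGORITHM-C.** Theorem 2 identifies $V$ as the least average cost of a *schedule*. The lower bound covers every uniformly good Step 3, and the algorithm of Section 4 comes arbitrarily close to it.

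2. **Good policies may have to oscillate.** By Theorem 3, every policy for which $n_k(T)/\log T$ converges can be worse than $V$ by an arbitrary factor.

3. **The limit is uncomputable.** Call a Turing machine *immortal* if it runs forever from some state and some infinite tape. Immortality is undecidable (Hooper, 1966).

**Theorem 1 (Uncomputability).** *Fix a rational confidence parameter $\alpha>2$ and a rational noise level $\sigma>0$. From a Turing machine $M$ and an integer $N\ge2$, one can compute two instances and their common, rational Graves–Lai constant $L>0$. Both have 44 arms, all competitive. In the first, $\Theta$ is finite. In the second, $\Theta\subset\mathbb R$ is a finite union of points and compact intervals, on which the $\mu_k$ are algebraic.*

- *If $M$ is immortal, then $V=L$ in both instances.*
- *Otherwise, $V>L$ in the first instance and $V\ge NL$ in the second.*

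Sections 2 and 3 give the model and related work. Sections 4 and 5 present the algorithm and the remaining theorems. Full proofs are in the appendices.

## 2 Problem Formulation

The arms are $0,\dots,K-1$. Under $\theta\in\Theta$, arm $k$ yields independent $\mathcal N(\mu_k(\theta),\sigma^2)$ rewards. Arm $0$ is the unique optimal arm under $\theta^*$. The vectors $\Delta$ and $n(t)$ list the gaps and pull counts of the other arms, so $Reg(T)=\Delta\cdot n(T)$. We write $|n|=\sum_{k\ne0}n_k$ and
$$d_a(\theta)=\frac{(\mu_a(\theta)-\mu_a(\theta^*))^2}{2\sigma^2}.$$

For $\alpha>2$, the confidence set of Gupta et al. is
$$\hat\Theta_t=\Big\{\theta:\ |\mu_a(\theta)-\hat\mu_a(t)|<\sqrt{2\alpha\sigma^2\log t/n_a(t)}\ \text{ for all }a\Big\},$$
where an unpulled arm imposes no condition. The set $\mathcal C_t$ contains the arms that are optimal for some $\theta\in\hat\Theta_t$. If $\hat\Theta_t$ is empty, it contains all arms.

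**Definition 1.** A possibly randomized policy is *filtered* if it always pulls an arm of $\mathcal C_t$ in round $t+1$. It is *uniformly good* if its expected regret is $o(T^a)$ under every $\theta\in\Theta$, for every $a>0$. We set
$$V=\inf\ \limsup_{T\to\infty}\frac{\mathbb E_{\theta^*}Reg(T)}{\log T},$$
with the infimum over uniformly good filtered policies.

We identify a parameter with its vector of means. Let $\Lambda$ be the set of $\lambda$ with $\mu_0(\lambda)=\mu_0(\theta^*)$ at which arm $0$ is not optimal. Let $\Lambda_k\subset\Lambda$ be the part where arm $k$ is optimal. The Graves–Lai constant is
$$L=\inf\{\Delta\cdot x:\ x\ge0,\ \ d(\lambda)\cdot x\ge1\text{ for all }\lambda\in\Lambda\}.$$

**Assumption 1.** The set $\Lambda$ is compact. For some $\epsilon_0>0$, every $\theta\notin\Lambda$ at which an arm $k\neq0$ is optimal has $|\mu_0(\theta)-\mu_0(\theta^*)|\ge\epsilon_0$.

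This holds for every finite $\Theta$ with unique optimal arms, and for all our constructions. Under it, an arm $k\ne0$ is competitive in the sense of Gupta et al. exactly when $\Lambda_k\ne\emptyset$.

## 3 Related Work

**Unrestricted policies.** The constant $L$ is due to Agrawal et al. (1989) and Graves and Lai (1997). Combes et al. (2017) and Degenne et al. (2020) attain it under regularity conditions. For finite $\Theta$, Jun and Zhang (2020) attain it up to a constant factor and have bounded regret when $L=0$. None of these policies has to respect the filter.

**Confidence-based policies.** Lattimore and Munos (2014) introduced UCB-S, which uses the same type of confidence set. Lattimore and Szepesvári (2017) show that optimism can be far from $L$ because it neglects informative arms. The closest work is Tirinzoni et al. (2020). They observe that an informative arm can be discarded too early, improve the upper bounds, and ask for confidence-based strategies that are optimal in general structures. For strategies that obey the filter, we find the optimum and show that it can be far above $L$.

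**Undecidability in learning.** Hanneke and Yang (2023) show that bandit learnability can be independent of set theory. Andrade et al. (2022) simulate Turing machines with one particular learning dynamic in games. Theorem 1 concerns finitely described instances and the optimum over a whole class of policies.

**Borrowed tools.** We use the change of measure of Lai and Robbins (1985) and Krylov–Bogolyubov averaging. The passage from Hooper's theorem to affine maps follows Blondel et al. (2001) and Kari (2008). Representing a union of polytopes through one convex hull is standard in disjunctive programming (Balas, 1979). The cycle in Section 1.2 resembles the repressilator of Elowitz and Leibler (2000).

## 4 Proposed Algorithm: SCHEDULE-C

A *curve* is a continuous map $\gamma(v)=(s(v),n(v))$, $v\ge0$, whose coordinates are nonnegative and nondecreasing, parametrized so that $s+|n|=v$. The coordinate $s$ stands for $\log t$. Up to noise, the filter admits arm $k$ on the closed cone
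$$G_k=\{(s,n):\ \text{some }\lambda\in\Lambda_k\text{ has }d_a(\lambda)n_a\le\alpha s\text{ for all }a\ne0\}.$$

**Definition 2.** A *schedule* is a curve with the following two properties.

- **(I) Information.** Along the whole curve, $d(\lambda)\cdot n\ge s$ for every $\lambda\in\Lambda$.
- **(F) Filter.** Each $n_k$ is locally constant at every $v$ with $\gamma(v)\notin G_k$.

Let $\mathcal S$ be the set of schedules. For any curve, define
$$(D_r\gamma)(v)=\frac{\gamma(rv)}{r},\qquad \varphi(\gamma)=\sup\{\Delta\cdot n(v):s(v)<1\}.$$
Thus $\varphi(D_r\gamma)$ is the regret on first reaching $s=r$, divided by $r$. The *average cost* of $\gamma$ is
$$A(\gamma)=\liminf_{U\to\infty}\frac1U\int_0^U\varphi(D_{e^u}\gamma)\,du,$$
and we put $A^*=\inf_{\mathcal S}A$. A probability law on $\mathcal S$ is *invariant* if every $D_r$ preserves it. Lemma 2 provides an invariant law $\nu^*$ with $\mathbb E_{\nu^*}\varphi=A^*$.

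SCHEDULE-C is tuned to $\theta^*$ and has two parameters $T_0<T_1$. It uses
$$Z_a(t)=\frac{n_a(t)(\hat\mu_a(t)-\mu_a(\theta^*))^2}{2\sigma^2},\qquad h(t)=\log t-(\log t)^{4/5}.$$

**Initialization.** Draw $\gamma\sim\nu^*$. Whenever a coordinate $n_k$ of $\gamma$ first reaches a positive integer, append to a list a *request* for arm $k$, labelled with the current value of $s$. Order simultaneous requests arbitrarily. Run UCB-C for $T_0$ rounds. In each later round $t+1$, apply the first applicable step below.

**Step 1: Testing $\theta^*$.** If $Z_a(t)>\sqrt{\log t}$ for some arm $a$, switch permanently to UCB-C, keeping all data.

**Step 2: Following the schedule.** If $t\ge T_1$ and the first unserved request has label at most $h(t)$, serve it by pulling its arm.

**Step 3: Exploiting.** Pull arm $0$.

**Remark 1.** The regret of a single schedule, divided by $s$, may oscillate. Drawing the schedule from an invariant law makes its expectation the same at every horizon.

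## 5 Regret Analysis and Insights

### 5.1 The Optimal Coefficient

**Theorem 2.** *Under Assumption 1, $V=A^*$. For every $\eta>0$, SCHEDULE-C with suitable $T_0,T_1$ is filtered, is uniformly good, and satisfies $\limsup_T\mathbb E_{\theta^*}Reg(T)/\log T\le A^*+\eta$.*

Property (I) gives $\varphi\ge L$ on $\mathcal S$, so $V\ge L$.

### 5.2 Fixed Exploration Rates

Call a policy *steady* if $n(T)/\log T$ converges in probability to a constant vector under $\theta^*$. Classical UCB and Thompson sampling are steady (Fan and Glynn, 2022).

**Theorem 3.** *For every $N\ge1$ there is an instance with five arms and eight parameters on which $0<V\le\frac94L$, while every steady, uniformly good, filtered policy has*
$$\liminf_{T\to\infty}\frac{\mathbb E_{\theta^*}Reg(T)}{\log T}\ge NV.$$

### 5.3 Proof Sketch

We outline the proof of Theorem 1.

**i) Optimality forces linear equalities.** The arms come in pairs, and each pair needs $s$ pulls in total. A schedule of cost $L$ gives each pair exactly $s$. Lower bounds on sums of counts can then express arbitrary linear inequalities.

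**ii) The filter provides memory.** Three banks of arms take turns being admitted. An excluded bank keeps its counts, and their ratios encode a configuration of $M$. A bank is admitted only if the other two hold consecutive configurations.

**iii) The computation must continue.** Every bank has to grow with $s$. The starting configuration is unconstrained, so a schedule of cost $L$ exists exactly when $M$ is immortal. In the second instance, any departure from cost $L$ excludes all paired arms forever.

### 5.4 Discussion on Regret Bounds

Gupta et al. note that their filter can discard arms that are informative but non-competitive. In our instances every arm is competitive, so the loss has a different cause. Their Informative ALGORITHM-C does not avoid it. That policy leaves $\mathcal C_t$ only finitely often almost surely, and our lower bound allows this.

The infimum defining $V$ is taken for one $\theta^*$ at a time. We do not claim that it is attained, or that one policy approaches it at all parameters. Away from $\theta^*$, we guarantee only subpolynomial regret for SCHEDULE-C.

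## 6 Concluding Remarks

Restricting a policy to currently competitive arms turns the Graves–Lai program into a control problem. Its value is the limit of all improvements to Step 3 of ALGORITHM-C, and it is uncomputable. The instances of Theorem 1 are tuned to $\alpha$ and use exact equalities. It remains open whether $V$ can be approximated for every finite $\Theta$, where we prove only that the question $V=L$ is undecidable.

## Appendix A. Results Valid for Any Filtered Policy

Curves are 1-Lipschitz, so they form a compact metrizable space under locally uniform convergence. The map $(r,\gamma)\mapsto D_r\gamma$ is continuous. The function $\varphi$ is lower semicontinuous, being the supremum over $v$ of the lower semicontinuous functions $\Delta\cdot n(v)\,\mathbb 1\{s(v)<1\}$.

We often use the following *barrier principle*. Let $f,g$ be continuous and nondecreasing on an interval, with $f\le g$ at its left end. If $f$ is locally constant wherever $f>g$, then $f\le g$ throughout. Indeed, if $v'$ is the last point up to $v$ with $f(v')\le g(v')$, then $f(v)=f(v')\le g(v)$.

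**Lemma 1.** *The set $\mathcal S$ is compact. Every schedule has $|n|\le Bs$, where $B=\sum_{k\neq0}2\alpha\sigma^2/\Delta_k^2$. In particular, $s\to\infty$.*

*Proof.* Property (I) passes to limits. If a limit curve avoids the closed set $G_k$ on a compact interval, then so do the approximating curves eventually. Hence (F) passes to limits too. For $\lambda\in\Lambda_k$ we have $d_k(\lambda)\ge\Delta_k^2/(2\sigma^2)$, so $n_k\le2\alpha\sigma^2s/\Delta_k^2$ on $G_k$. Now apply the barrier principle. ∎

**Lemma 2.** *(a) Let $\Gamma$ be a random curve such that, almost surely, all limit points of $D_r\Gamma$ as $r\to\infty$ are schedules. Then some invariant law $\nu$ on $\mathcal S$ has*
$$\mathbb E_\nu\varphi\le\liminf_{U\to\infty}\frac1U\int_0^U\mathbb E\,\varphi(D_{e^u}\Gamma)\,du.$$
*(b) If $\mathcal S\neq\emptyset$, then $A^*=\min_\nu\mathbb E_\nu\varphi$ over invariant laws.*

*Proof.* (a) Let $\nu_U$ be the law of $D_{e^u}\Gamma$, with $u$ independent and uniform on $[0,U]$. Take a weak limit $\nu$ along a sequence realizing the lower limit. Applying $D_r$ changes $\nu_U$ by $O(1/U)$ in total variation, so $\nu$ is preserved by $D_r$. The distance from $D_r\Gamma$ to $\mathcal S$ tends to zero almost surely, so $\nu(\mathcal S)=1$. Lower semicontinuity gives the inequality.

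(b) The invariant laws form a compact set, so the minimum exists. Part (a), applied to a fixed schedule, shows that it is at most $A^*$. For invariant $\nu$, Fatou's lemma gives $A^*\le\mathbb E_\nu A\le\mathbb E_\nu\varphi$. ∎

We next record three facts. First, generate each arm's rewards in advance. By the law of the iterated logarithm, under $\theta^*$ there is an almost surely finite time, independent of the policy, after which
$$Z_a(t)\le\sqrt{\log t}\quad\text{for all }a.\tag{1}$$
Second, $\theta\in\hat\Theta_t$ means that $W_a:=\sqrt{n_a/(2\sigma^2)}\,|\mu_a(\theta)-\hat\mu_a|<\sqrt{\alpha\log t}$ for all $a$. The triangle inequality gives
$$\big|W_a-\sqrt{n_ad_a(\theta)}\big|\le\sqrt{Z_a}.\tag{2}$$
Third, for $\lambda\in\Lambda$ let $I_t=d(\lambda)\cdot n(t)$, and let $\ell_t$ be the log-likelihood ratio of $\theta^*$ against $\lambda$ after $t$ rounds. Expanding the squares and applying Cauchy–Schwarz gives
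$$|\ell_t-I_t|\le2\Big(I_t\sum_aZ_a(t)\Big)^{1/2}.\tag{3}$$

**Lemma 3.** *Consider a uniformly good policy that, under $\theta^*$, almost surely leaves $\mathcal C_t$ only finitely often. Let $\Gamma$ be the polygonal curve through the origin and the points $(\log t,n(t))$, $t\ge1$. Almost surely under $\theta^*$, every limit point of $D_r\Gamma$ as $r\to\infty$ is a schedule.*

*Proof.* **Property (I).** Fix $\lambda\in\Lambda$ and $\epsilon>0$. A change of measure, Markov's inequality and uniform goodness give
$$\mathbb P_{\theta^*}\big(\ell_t\le(1-\epsilon)\log t,\ n_0(t)\ge t/2\big)\le t^{1-\epsilon}\,\mathbb P_\lambda(n_0(t)\ge t/2)=O(t^{-\epsilon/2}).$$
Also $\mathbb P_{\theta^*}(n_0(t)<t/2)=O(t^{-1/2})$. Apply the Borel–Cantelli lemma along $t=2^j$, then (1), (3) and the monotonicity of the counts. Almost surely, $n_0(t)\ge t/4$ for all large $t$, and $\liminf I_t/\log t\ge1$. This holds simultaneously for a countable dense set of $\lambda$, so every limit curve satisfies (I).

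**Property (F).** By (1), (2) and Assumption 1, for large $t$ we have $\theta^*\in\hat\Theta_t$, and an arm $k\neq0$ lies in $\mathcal C_t$ only if $\hat\Theta_t$ meets $\Lambda_k$.

Let $\gamma=\lim D_{r_m}\Gamma$ with $r_m\to\infty$. Suppose that its coordinate $n_k$ is not constant on $[v_1,v_2]$, where $v_1>0$. After passing to a subsequence, there are rounds $t_m+1\to\infty$ in which $k$ is pulled and $(\log t_m,n(t_m))/r_m$ converges to a point of $\gamma([v_1,v_2])$. By (1) and (2), some $\lambda_m\in\Lambda_k$ satisfies
$$\sqrt{n_a(t_m)d_a(\lambda_m)}\le\sqrt{\alpha\log t_m}+(\log t_m)^{1/4}\quad\text{for all }a.$$
Divide by $\sqrt{r_m}$. Since $\Lambda_k$ is compact, the limit point lies in $G_k$. This proves (F). ∎

UCB-C is uniformly good (Gupta et al., 2018, Theorem 3), so Lemma 3 shows that $\mathcal S\ne\emptyset$.

**Proof of the lower bound in Theorem 2.** We have $\varphi(D_r\Gamma)\le Reg(\lceil e^r\rceil)/r$. Lemmas 2 and 3 therefore give $A^*\le\limsup_T\mathbb E_{\theta^*}Reg(T)/\log T$. ∎

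## Appendix B. Proof for the SCHEDULE-C Algorithm

Let $\tau\ge T_0$ be the first time at which the test in Step 1 fails. Given $\eta'>0$, use (1) to choose $T_0\ge3$ with $\mathbb P_{\theta^*}(\tau<\infty)\le\eta'$. Let $\bar d$ bound all $d_a(\lambda)$ for $\lambda\in\Lambda$. Choose $T_1>T_0$ so that, for $t\ge T_1$,
$$\sqrt{\alpha h(t)}+\sqrt{\bar dT_0}+(\log t)^{1/4}<\sqrt{\alpha\log t}.\tag{4}$$
This is possible because $\sqrt{\log t}-\sqrt{h(t)}\ge\frac12(\log t)^{3/10}$.

**The policy is filtered.** When the test passes, $\theta^*\in\hat\Theta_t$, so arm $0$ is admitted. Suppose that Step 2 serves a request for arm $k$ created at the point $(s',n')$ of $\gamma$. The coordinate $n_k$ is not locally constant there. By (F), some $\lambda\in\Lambda_k$ has $d_a(\lambda)n'_a\le\alpha s'\le\alpha h(t)$ for all $a\ne0$. Requests are served in order, so $n_a(t)\le T_0+n'_a$ for $a\ne0$. Also $d_0(\lambda)=0$. By (2) and (4), $\lambda\in\hat\Theta_t$, so $k\in\mathcal C_t$.

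**Regret after $\tau$.** Let $\theta$ be the true parameter. If $\theta\in\hat\Theta_t$ and UCB-C pulls an arm with gap $g>0$, that arm has at most $8\alpha\sigma^2\log t/g^2$ pulls. Under any policy, a union bound over arms and sample sizes gives $\mathbb P_\theta(\theta\notin\hat\Theta_t)\le2Kt^{1-\alpha}$, which is summable. Hence the expected regret after $\tau$ is at most
$$C_\theta\,\mathbb P_\theta(\tau<\infty)\log T+O(1),\tag{5}$$
where $C_\theta$ does not depend on $T_0$ or $T_1$.

**Regret under $\theta^*$.** Requests served by round $T$ have labels below $\log T$. They cost at most $\varphi(D_{\log T}\gamma)\log T$, whose mean is $A^*\log T$ by invariance. Therefore
$$\mathbb E_{\theta^*}Reg(T)\le(A^*+C_{\theta^*}\eta')\log T+O(1).$$

**Uniform goodness.** By Lemma 1, arms other than $0$ receive at most $T_0+B\log T$ pulls up to round $\min(\tau,T)$. In view of (5), it remains to prove $\mathbb E_\theta\min(\tau,T)=T^{o(1)}$ whenever arm $0$ is sub-optimal under $\theta$.

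Suppose first that $\mu_0(\theta)\ne\mu_0(\theta^*)$. For large $t$, the event $\tau>t$ implies $n_0(t)\ge t/2$ and $\hat\mu_0(t)=\mu_0(\theta^*)+o(1)$. This has exponentially small probability under $\theta$.

Otherwise $\theta=\lambda\in\Lambda$. At most $B\log t$ requests have labels up to $h(t)$. So for large $t$, on $\{\tau>t\}$, all requests with labels up to $h(\lfloor t/2\rfloor)$ have been served. By (I),
$$h(\lfloor t/2\rfloor)-K\bar d\le I_t\le O(\log t).$$
The test passes at time $t$, so (3) gives $\ell_t\ge(1-o(1))\log t$, uniformly in $\gamma$. Hence
$$\mathbb P_\lambda(\tau>t)=\mathbb E_{\theta^*}\big[e^{-\ell_t}\mathbb 1\{\tau>t\}\big]\le t^{-1+o(1)}.$$
Summing over $t\le T$ completes the proof of Theorem 2. ∎

## Appendix C. Proof of Theorem 3

**Building instances.** Under $\theta^*$, arm $0$ has mean $0$ and every other arm has mean $-\rho$. Given a *head* arm $k$ and a vector $d\ge0$ with $2\sigma^2d_k>\rho^2$, the *row* $(k;d)$ is the parameter with
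$$\mu_0=0,\qquad\mu_k=-\rho+\sigma\sqrt{2d_k},\qquad\mu_a=-\rho-\sigma\sqrt{2d_a}\quad(a\ne0,k).$$
It lies in $\Lambda$, its divergence vector is $d$, and its unique optimal arm is $k$.

A *permit* for $k$ with caps $n_a\le b_as$, one of which is on $k$, is the row with head $k$ that has $d_a=\alpha/b_a$ for capped arms and $d_a=0$ otherwise. It contributes to $G_k$ exactly the points satisfying the caps. We always take $\rho>0$ rational and small enough for every row in use.

**The instance.** The sub-optimal arms are $1,2,3$, indexed modulo 3, and an arm $o$. Let $\delta=1/(9N)$. Besides $\theta^*$, there are seven rows:

- for each $i$, a permit for $i$ with caps $n_i\le s$ and $n_{i+1}\le s/4$;
- for each $i$, a row with head $o$ whose constraint (I) is $16n_i+\delta n_o\ge s$;
- a row with head $o$ whose constraint (I) is $n_1+n_2+n_3+\delta n_o\ge s$.

The last row gives $L\ge\rho$.

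**A cheap schedule.** Keep $n_o=0$. For each $j\in\mathbb Z$, let $i\equiv j$. At $s=4^j$, raise $n_i$ from $4^{j-2}$ to $4^j$, and then keep $n_i=s$ until $s=4^{j+1}$. Throughout this stage $n_{i-1}=4^j$ and $n_{i+1}=4^{j-1}$, so (F) holds.

Each of the three counts is at least $s/16$, and one of them equals $s$. This gives (I) for the rows with head $o$. For the permits it suffices that $n_a+4n_{a+1}\ge s$. This holds for $a=i+1$ because $4n_{i-1}\ge s$. For $a=i$ and $a=i-1$ it holds after the raise because $n_i=s$, and during the raise because $4n_{i+1}=n_{i-1}=s$. Finally $|n|\le9s/4$, so $V\le9\rho/4$ by Theorem 2.

**Steady policies.** Suppose $n(T)/\log T\to x$ in probability. By monotonicity, $D_r\Gamma$ converges in probability to the ray $n=xs$. By Lemma 3 this ray is a schedule.

If some $x_i=0$, then (I) gives $\delta x_o\ge1$. Otherwise (F) gives $x_i\le1/4$ for all three arms, and (I) gives $\delta x_o\ge1/4$. By Fatou's lemma, the lower limit in the theorem is at least $\rho/(4\delta)\ge NV$. ∎

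## Appendix D. Proof of Theorem 1

### D.1 From machines to polytopes

A *chain* of a relation $R$ is an infinite sequence $w_0,w_1,\dots$ with $(w_j,w_{j+1})\in R$ for all $j$.

**Lemma 4.** *From $M$ one can compute finitely many rational polytopes $R_m\subset[0,1]^3\times[0,1]^3$ whose union $R$ has a chain if and only if $M$ is immortal.*

*Proof.* We may assume that $M$ has at least one transition. Label its states by distinct rationals in $[0,1]$, and let the alphabet be $\{0,\dots,b-1\}$. The maps $f_a(x)=(2a+x)/(2b)$ send $[0,1]$ to pairwise disjoint subintervals.

Consider a transition from state $e$ to $e'$ that reads $a$ and writes $a'$. If it moves right, include the polytope
$$\big\{\big((e,x,f_a(y)),\,(e',f_{a'}(x),y)\big):x,y\in[0,1]\big\}.$$
If it moves left, include for each symbol $c$ the polytope
$$\big\{\big((e,f_c(x),f_a(y)),\,(e',x,f_c(f_{a'}(y)))\big):x,y\in[0,1]\big\}.$$

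Encoding each half-tape by the infinite composition of its maps turns an infinite run into a chain. Conversely, define infinite words by $\omega(f_a(y))=a\,\omega(y)$, with $\omega(x)=000\cdots$ if $x$ lies in no image. Applying $\omega$ to the last two coordinates turns each pair in $R$ into one step of $M$. ∎

### D.2 The instances

For each $i\in\mathbb Z_3$ we use seven arms, and denote arms and their counts by the same letters:

- *bank* $i$, consisting of an arm $c_i$ and three arms $y_i\in\mathbb R^3$;
- two selector arms $p_i\in\mathbb R^2$;
- a guard arm $g_i$.

Each of these 21 arms $a$ has a twin $\bar a$, and $\bar{\bar a}=a$. These are the 42 *working* arms. With arm $0$ and one further arm $o$, we have $K=44$.

Let $q\in\mathbb R^{12}$ collect the counts of the three banks. The *content* of bank $i$ is $y_i/c_i-(1,1,1)$. Let $P_{i,m}$ be the set of $q\in[1/32,1]^{12}$ satisfying
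$$c_{i-1}=2c_{i-2},\qquad c_{i-2}/2\le c_i\le2c_{i-1},\tag{6}$$
$$(\text{content of bank }i-2,\ \text{content of bank }i-1)\in R_m.\tag{7}$$
Given (6), multiplying the inequalities of (7) by $c_{i-2}$ makes them linear. So $P_{i,m}$ is a rational polytope.

Choose distinct rational points $\pi_m\in[1/4,1/2]^2$ on a parabola, and let
$$Q_i=\operatorname{conv}\bigcup_m\big(\{\pi_m\}\times P_{i,m}\big).$$
The $\pi_m$ are in strictly convex position, so the slice of $Q_i$ at $\pi_m$ is exactly $P_{i,m}$.

Compute a finite set $\Psi_i$ of rational forms $\psi=\psi_0s+\sum_a\psi_an_a$ in $(s,p_i,q)$ such that, for $s>0$, $(p_i,q)/s\in Q_i$ exactly when all $\psi\le0$. Scale each form so that its coefficients have absolute sum at most $1/4$.

**Requirements.** Consider the following inequalities, for all twin pairs, all $i$ and all $\psi\in\Psi_i$:
$$n_a+n_{\bar a}\ge s,\qquad 32c_i\ge s,\tag{8}$$
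$$g_i+\sum_{\psi_a<0}|\psi_a|n_a+\sum_{\psi_a>0}\psi_an_{\bar a}\ge\Big(\tfrac12+\psi_0+\sum_{\psi_a>0}\psi_a\Big)s.\tag{9}$$
The sums run over working arms. The coefficient on the right of (9) is positive, so each inequality can be written $b\cdot n\ge s$ with $b\ge0$.

Let $\delta=1/(22N)$. For each such inequality, include the row with head $o$, $d_o=\delta/(1+\delta)$ and $d_a=b_a/(1+\delta)$. Its constraint (I) is
$$b\cdot n+\delta(n_o-s)\ge s.\tag{10}$$
Also include the row with head $o$, $d_o=1$ and all other $d_a=0$. It requires $n_o\ge s$, and it admits $o$ whenever $n_o\le\alpha s$.

**Permits.** Every permit for a working arm $a$ has the cap $n_o\le s$. Its further caps depend on the instance.

- In the first instance, it has the cap $n_a\le s$.
- In the second, it is a family indexed by $z\in[1/32,31/32]$, with caps $n_a\le zs$ and $n_{\bar a}\le(1-z)s$.

A working arm outside the banks has just this permit. An arm of bank $i$ has one copy for each $m$, with the additional coordinatewise caps
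$$g_i\le s/2,\qquad p_i\le\pi_ms,\qquad\bar p_i\le(1-\pi_m)s.\tag{11}$$
Every permit has $d_o=\alpha$, so its constraint (I) follows from $n_o\ge s$.

The first instance is finite, with rational gaps and divergences. In the second, place the families on disjoint intervals of the real line and the other parameters at isolated points. Both instances satisfy Assumption 1. Every sub-optimal arm heads a row, so all arms are competitive.

Call a point *tight* if $n_o=s$ and $n_a+n_{\bar a}=s$ for all pairs. At a tight point, (I) is equivalent to
$$c_i\ge s/32\quad\text{and}\quad g_i\ge s/2+\psi\qquad\text{for all }i\text{ and }\psi\in\Psi_i.\tag{12}$$
At any point satisfying (I), summing (10) over the 21 pairs gives
$$|n|\ge22s+(1-21\delta)(n_o-s)\ge22s,\tag{13}$$
and $|n|=22s$ only if the point is tight. The tight point with all bank and selector counts $s/4$ and all $g_i=3s/4$ satisfies (12). Hence $L=22\rho$ in both instances.

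### D.3 Tight schedules

**Lemma 5.** *In either instance, some schedule is tight at every point if and only if $R$ has a chain.*

*Proof.* **A chain gives a schedule.** Since $R$ is compact, shifting a chain and taking a limit gives a sequence $(w_j)_{j\in\mathbb Z}$ with all consecutive pairs in $R$.

*Phase* $j$ is the range $2^{j+2}\le s\le2^{j+3}$. Let $i\equiv j\pmod 3$. During phase $j$, move $(c_i,y_i)$ linearly in $s$
$$\text{from }\ 2^{j-3}(1,\mathbf 1+w_{j-3})\ \text{ to }\ 2^j(1,\mathbf 1+w_j),$$
and keep the other banks constant. Set $p_i=\pi_ms$, where $(w_{j-2},w_{j-1})\in R_m$. Between phases $j$ and $j+3$, interpolate $p_i$ linearly. At all times put
$$g_i=s/2+\max\big(0,\max_{\psi\in\Psi_i}\psi\big),\qquad n_{\bar a}=s-n_a,\qquad n_o=s.$$
The resulting slopes and ratios lie in the following ranges.

| Count | Slope in $s$ | Ratio to $s$ |
|---|---|---|
| $c_i,\ y_i$ | $[0,1/2]$ | $[1/32,1/4]$ |
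| $p_i$ | $[1/6,7/12]$ | $[1/4,1/2]$ |
| $g_i$ | $[1/4,3/4]$ | $[1/2,3/4]$ |

All counts, including twins, are therefore nondecreasing and tend to $0$ with $s$. The curve is tight and satisfies (12), hence (I). The caps other than (11) always hold, with $z=n_a/s$ in the second instance.

Bank $i$ moves only in phases $j\equiv i$. There $q/s\in P_{i,m}$ and $p_i/s=\pi_m$, so $g_i=s/2$ and (11) holds. This proves (F).

**A schedule gives a chain.** Take a tight schedule and consider its points with $s>0$. Suppose that an arm of bank $i$ is not locally constant at such a point. By (F), the caps (11) hold for some $m$. Together with (12) and tightness, they give $(p_i,q)/s\in Q_i$ and $p_i/s=\pi_m$. Hence:

$(\ast)$ *Bank $i$ is locally constant except where (6) and (7) hold for some $m$.*

Read bank indices modulo 3. Call a point *$j$-ready* if
$$c_{j-1}=2c_{j-2}\quad\text{and}\quad c_{j-2}/2\le c_j<2c_{j-1}.$$
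Since $c_0\ge s/32\to\infty$, condition (6) holds for $i=0$ at some point. That point is $0$-ready if $c_0<2c_{-1}$, and $1$-ready otherwise.

Let $v_{j-1}$ be $j$-ready and put $b=c_{j-2}(v_{j-1})>0$. Let $v_j>v_{j-1}$ be the first point with $c_j=4b$, which exists because $c_j\ge s/32$. We make three observations.

1. Bank $j-2$ is constant on $[v_{j-1},v_j]$. For this bank, (6) requires $c_j=2c_{j-1}\ge4b$, which fails on $[v_{j-1},v_j)$.
2. We have $c_{j-1}=2b$ on $[v_{j-1},v_j]$. For bank $j-1$, (6) requires $c_{j-1}\le2c_{j-2}=2b$, so the barrier principle applies.
3. At $v_j$ we have $(c_{j-2},c_{j-1},c_j)=(b,2b,4b)$. Thus $v_j$ is $(j+1)$-ready, and the construction can be repeated indefinitely.

Let $u_j$ be the content of bank $j-2$ at $v_j$. By the first observation, applied to the next interval, bank $j-1$ has content $u_{j+1}$ at $v_j$. Since $v_j$ is a first hitting point, $c_j$ is not locally constant there. So $(\ast)$ gives $(u_j,u_{j+1})\in R$, and the $u_j$ form a chain. ∎

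### D.4 Completing the proof

If $M$ is immortal, Lemmas 4 and 5 give a tight schedule. Its average cost is $22\rho=L$, so $V=L$ by Theorem 2. Now suppose that $M$ is not immortal, so that no schedule is tight.

**First instance.** Suppose $V=L$. By Theorem 2 and Lemma 2, some invariant law has $\mathbb E\varphi=L$. Since $\varphi\ge L$ on $\mathcal S$, almost every schedule under this law has $\varphi(D_r\gamma)=L$ for all rational $r>0$. At any point of such a schedule, $\rho|n|\le Lr$ for every rational $r>s$. Thus $|n|\le22s$ everywhere, and (13) makes the schedule tight. This contradiction proves $V>L$.

**Second instance.** Take any schedule. An arm or its twin is admitted only where $n_a+n_{\bar a}\le s$. By the barrier principle, this inequality holds everywhere. If $n_o=s$ everywhere, then (10) would make the schedule tight. So some point $v_0$ has $n_o(v_0)>s_0:=s(v_0)$.

We claim that $n_o>s$ from then on. Otherwise, let $v_1$ be the first later point with $n_o=s$. Then $s(v_1)\ge n_o(v_0)>s_0$. No working arm is admitted on $[v_0,v_1)$, so at $v_1$ we have $n_a+n_{\bar a}\le s_0<s(v_1)$. This contradicts (10).

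All working arms are therefore constant after $v_0$, and (10) gives $\delta n_o\ge s-s_0$. The average cost is at least $\rho/\delta=NL$. This holds for every schedule, so Theorem 2 gives $V\ge NL$. ∎
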